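\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\fh}{\hat f}
\newcommand{\e}{{\bf e}}
\newcommand{\TV}{{\rm TV}}
\newcommand{\VP}{{\rm VP}}

\begin{document}
\title{Robust Splines at a Cusp:\\ Sharp Limits for a Class of\\ Convex Roughness Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the adaptivity of robust splines at a cusp can be improved by changing the penalty. The competitors are all penalties $\int\Phi(g',\ldots,g^{(m)})$ of a fixed but arbitrary order, where $\Phi$ is convex, is minimal at the origin, and does not increase when a derivative of order two or more is set to zero. The data are $N$ equispaced measurements with i.i.d.\ errors, and the loss has a Lipschitz score with finite moments. If the unknown function has a cusp $|t-t_*|^\alpha$, $0<\alpha<1$, and a smooth curved arc, then every such estimate has squared error at least $cN^{-\gamma_*}$ with high probability, where
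\[
\gamma_*=\max\Big\{\frac{4\alpha+2}{5\alpha+3},\ \frac{8\alpha+4}{8\alpha+7}\Big\}<\frac45 .
\]
This holds even if $\Phi$ is chosen knowing both the function and the data. For least squares, $m\ge2$ and the function $|t-1/2|^\alpha$, the bound is attained. For this function and loss we also find the exact rate of every $L_p$ spline with $1<p\le2$. The supremum of their exponents is $\gamma_*$.
\end{abstract}

\section{Introduction}

A smoother with a single halfwidth must either blur the sharp features of the unknown function, $f$, or leave noise on its smooth parts. Riedel \cite{Riedel} argued that the robust penalty $\lambda\int|g^{(m)}|^p$, $1<p<2$, eases this conflict. Extending Silverman's equivalent kernel \cite{Silverman} by a formal expansion, he obtained the local halfwidth
\begin{equation}\label{heff}
h_{eff}(t)\sim[\lambda|f^{(m)}(t)|^{p-2}]^{1/2m}.
\end{equation}
He observed that this adapts too little: the optimal local halfwidth would require $p=2/(2m+1)$, which lies outside the convex range.

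One might hope to close the gap with a different convex penalty. Formula (\ref{heff}) involves only the second derivative of the integrand, and an integrand with second derivative $(1+|u|)^{p-2}$ is convex for every real $p$. One may also penalize or constrain several derivatives at once. In this article, we examine all of these possibilities together. We allow any convex integrand $\Phi(g',\ldots,g^{(m)})$ which is minimal at the origin and does not increase when one of $g'',\ldots,g^{(m)}$ is replaced by zero. The design is equispaced, and the errors and the loss satisfy condition (E) of Section \ref{PRE}.

Our test case is the piecewise convex function $f_\alpha(t)=|t-1/2|^\alpha$, $0<\alpha<1$. A variable halfwidth method of order $m$ estimates it with squared error $N^{-2m/(2m+1)}$. We prove that no penalty in our class, of any fixed order, does better than $N^{-\gamma(\beta_*)}$, where
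\begin{equation}\label{exponent}
\gamma(\beta)=\frac{2\alpha+1}{2\alpha+1+\beta},\qquad
\beta_*=\min\Big\{\frac{1+\alpha}{2},\ \frac34\Big\}.
\end{equation}
Informally, a penalty which resolves the cusp to width $h$ cannot average over more than $h^{\beta_*}$ elsewhere. For least squares, the bound is attained by a first order penalty when $\alpha\le1/2$ and by the total variation of $g'$ when $\alpha\ge1/2$. Derivatives of order three or more never improve the rate. For a square root cusp, the best quadratic spline has error $N^{-2/3}$ and the best penalty in the class has error $N^{-8/11}$. The lower bound holds for every bounded function with such a cusp and a smooth curved arc.

Earlier work shows that penalties with $p<2$ improve on linear smoothers over Sobolev and bounded variation classes \cite{NPT,MvdG,DJ}. The lower bounds there concern the worst function in a class. Bellec \cite{Bellec17} bounds the error of a given convex penalty from below at a given target. Closest in spirit is the barrier of Celentano and Montanari \cite{CM}, which applies to a whole family of convex penalties in high dimensional regression with Gaussian design. We know of no earlier sharp rate for the best of all roughness penalties of a given order.

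Sections \ref{PRE} and \ref{LOC} contain preliminaries and a localization inequality. Section \ref{CUSP} shows that fitting the cusp forces the penalty to be weak. In Section \ref{LOW}, we show that so weak a penalty cannot remove the noise, which gives the lower bound, Theorem \ref{main}. Section \ref{ROB} gives the exact rates of robust splines and the optimal penalties. Section \ref{PC} compares penalties with piecewise convex constraints.

\section{Estimation Preliminaries}\label{PRE}

We observe $y_i=f(t_i)+\epsilon_i$ at $t_i=i/N$, $0\le i\le N$. For vectors, and for functions evaluated at the design points, we write
\[
\langle F,G\rangle=\frac1N\sum_i F_iG_i,\quad \|G\|^2=\langle G,G\rangle,\quad
\|G\|_1=\frac1N\sum_i|G_i|,\quad \TV(G)=\sum_i|G_i-G_{i-1}|.
\]
We put $Dg=(g',\ldots,g^{(m)})$ and denote the unit vectors of $\mathbb R^m$ by $\e_j$.

\medskip\noindent{\bf Definition.} {\em A roughness integrand of order $m$ is a lower semicontinuous convex function $\Phi:\mathbb R^m\to[0,\infty]$ such that $\Phi(0)=0$ and
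\begin{equation}\label{mono}
\Phi(v-v_j\e_j)\le\Phi(v)\qquad\mbox{for all $v$ and }2\le j\le m.
\end{equation}}

Condition (\ref{mono}) holds whenever $\Phi$ is even in each of $v_2,\ldots,v_m$. It also holds for every sum $\sum\phi_j(v_j)$ with $\phi_j\ge0=\phi_j(0)$. Thus $L_p$, Huber and one-sided penalties are allowed, as are bounds and global sign constraints on derivatives, in any combination. Let
\[
\VP[g]=\frac1N\sum_i\rho(y_i-g(t_i))+J(g),\qquad J(g)=\int_0^1\Phi(Dg)\,dt .
\]
An {\em estimate} is any $\fh$ in the Sobolev space $W_{m,1}[0,1]$ with $\VP[\fh]\le\inf\VP+N^{-2}$. The tolerance lets us include total variation penalties, for which the infimum need not be attained in $W_{m,1}$. We assume throughout:

\begin{itemize}
\item[(E)] The $\epsilon_i$ are i.i.d., $\rho\ge0$ has a Lipschitz derivative, and $\xi_i\equiv\rho'(\epsilon_i)$ has mean zero, positive variance and finite moments of all orders.
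\end{itemize}

The letters $c,C$ denote positive constants which never depend on $N$, $\Phi$ or the data. ``With high probability'' means on an event whose probability tends to one as $N\to\infty$.

We use (\ref{mono}) in the following form. Let $E$ be the mean over an interval, let $\varsigma=\pm1$, and put $\tau_j=E(\varsigma F^{(j)})_+$. Then
\begin{equation}\label{jensen}
\Phi(\varsigma\tau_1\e_1)\le E\,\Phi(DF),\qquad
\Phi\big((EF')\e_1+\varsigma\tau_j\e_j\big)\le E\,\Phi(DF)\quad(j\ge2).
\end{equation}
To see this, delete all coordinates but the first and the $j$th, delete the $j$th where its sign is not $\varsigma$, and apply Jensen's inequality. For $j=1$, the second deletion uses $\Phi\ge\Phi(0)$.

\begin{lemma}\label{VI}
Let $\fh$ be an estimate and $r_i=\rho'(y_i-\fh(t_i))$. For every $G\in W_{m,1}$,
\[
J(\fh)-J(\fh-G)\le\langle r,G\rangle+C\|G\|/N+N^{-2}.
\]
\end{lemma}

\begin{proof}
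Compare $\fh$ with $\fh-sG$, $0<s\le1$. Since $J$ is convex and $\rho'$ is Lipschitz, the left side is at most $\langle r,G\rangle+Cs\|G\|^2+N^{-2}/s$. Take $s=1/(1+N\|G\|)$.
\end{proof}

The next lemma is a variant of van de Geer's inequality \cite{vdG,MvdG}. We prove it by thresholding in the manner of \cite{DJ}.

\begin{lemma}\label{noise}
Fix $j\ge1$, and let $b\to0$ with $Nb\to\infty$. With high probability there is a vector $q$ such that
\[
\|q\|\le\frac{C}{\sqrt{Nb}},\qquad
|\langle\xi-q,G\rangle|\le\frac{Cb^j}{\sqrt{Nb}}\int_0^1|G^{(j)}|\quad\mbox{for all }G\in W_{j,1}.
\]
Here $C$ depends only on $j$ and the law of $\xi_0$. For $j=1$, the integral may be replaced by $\TV(G)$.
\end{lemma}

\begin{proof}
Split the design into initial blocks of between $Nb$ and $3Nb$ consecutive points. Halve these repeatedly, as evenly as possible, down to single points. For a block $B$ of at least two points, consider the vectors supported on $B$ which are polynomials of degree $<j$ on each half and are orthogonal to such polynomials on $B$. Let $\Pi_B$ be the Euclidean projection onto them. The $\Pi_B$, together with the projections onto polynomials of degree $<j$ on the initial blocks, are mutually orthogonal, have rank at most $2j$, and sum to the identity.

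Let $q$ be the sum of the initial projections of $\xi$ and of those $\Pi_B\xi$ whose Euclidean length exceeds $2^{l/4}$, where $l$ is the depth of $B$. By the Marcinkiewicz--Zygmund inequality, each moment of $|\Pi_B\xi|$ is bounded. Hence the contribution of $B$ to $\sum q_i^2$ has root mean square at most $C2^{-2l}$. An initial block has at most $2^l$ descendants at depth $l$, so its total contribution has a bounded second moment. These totals are independent, and Chebyshev's inequality gives $\sum q_i^2\le C/b$ with high probability.

By Taylor's formula,
\[
|\Pi_BG|\le C(Nb2^{-l})^{1/2}(b2^{-l})^{j-1}\int_{{\rm conv}\,B}|G^{(j)}|.
\]
Multiplying by $2^{l/4}/N$ and summing over $B$ proves the second bound. For the last assertion, apply it to the piecewise linear interpolant of $G$.
\end{proof}

\section{Localization of Convex Penalties}\label{LOC}

We shall modify the estimate near one point by means of a cutoff function, as in Caccioppoli's inequality. The difficulty is that the product rule puts low derivatives into the high order arguments of $\Phi$, where $\Phi$ obeys no growth condition and may be infinite. We first show that these terms are controlled by $\Phi$ itself.

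Let $\Phi$ be a roughness integrand. For $\delta>0$, define $|v|_\delta=\sum_j\delta^j|v_j|$ and
\[
M_\delta(s)=\sup_{|v|_\delta\le s}\Phi(v)=\max_{j,\pm}\Phi(\pm s\delta^{-j}\e_j).
\]
This measures the cost per unit length of a wiggle of height $s$ and width $\delta$. The function $M_\delta$ is convex and vanishes at zero, so $M_\delta(s)/s$ is nondecreasing. Given $F\in W_{m,1}$ with $J(F)<\infty$, put
\[
A(t)=\frac1{N\delta}\sum_{|t_i-t|\le\delta}|F(t_i)|,\qquad
V(t)=\int_{t-\delta/4}^{t+\delta/4}|F'|,\qquad
Y(t)=\frac1\delta\int_{t-\delta}^{t+\delta}\Phi(DF).
\]
The following is a one-sided inequality of Landau--Kolmogorov type.

\begin{lemma}\label{transfer}
There is $c_0>0$, depending only on $m$, with the following property. Let $N\delta\ge1/c_0$, $\delta\le t\le1-\delta$, $0\le\eta\le1$ and $0\le i<j\le m$. If $|s|\le c_0\eta\,(\delta^i|F^{(i)}(t)|+V(t))$, then
\[
\Phi(s\delta^{-j}\e_j)\le\eta Y(t)+M_\delta(\eta A(t)).
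\]
\end{lemma}

\begin{proof}
Rescale so that $t=0$ and $\delta=1$. Every subinterval of $[-1,1]$ of length $1/(8m)$ contains a design point where $|F|\le CA$. Take such points in alternate subintervals and use the mean value theorem for divided differences. It follows that, for each $l<m$, every subinterval of length $1/4$ contains a point where $|F^{(l)}|\le CA$.

Choose design points $t_-\in[-1,-3/4]$ and $t_+\in[3/4,1]$ where $|F|\le CA$. Let $\varsigma$ be the sign of $s$, and let $\tau$ be the mean of $(\varsigma F^{(j)})_+$ over $[t_-,t_+]$. Integrating forward from a point of $[-3/4,-1/2]$ where $|F^{(j-1)}|\le CA$ bounds $\varsigma F^{(j-1)}$ from above. Integrating backward from such a point of $[1/2,3/4]$ bounds it from below. Thus $|F^{(j-1)}|\le C(A+\tau)$ on $[-1/4,1/4]$, and further integration gives the same bound for all lower derivatives. For $j=1$, we also have
\[
V\le2\int_{t_-}^{t_+}(\varsigma F')_+\ +|F(t_+)-F(t_-)|\le C(A+\tau).
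\]
In every case, therefore, $|s|=\vartheta(A+\tau)$ with $0\le\vartheta\le Cc_0\eta$.

By (\ref{jensen}), $\Phi(v^0)\le Y$ for a vector $v^0=\mu\e_1+\varsigma\tau\e_j$ with $|\mu|\le CA$. Write
\[
s\e_j=\vartheta v^0+(1-\vartheta)v^1,\qquad v^1=\frac{\vartheta}{1-\vartheta}(\varsigma A\e_j-\mu\e_1).
\]
For small $c_0$ we have $\vartheta\le\eta/2$ and $|v^1|_1\le\eta A$. Convexity completes the proof.
\end{proof}

We use a cutoff which never vanishes. Fix compact intervals $I_0$ and $I\subset(0,1)$, with $I_0$ interior to $I$. Fix a smooth $\zeta$ with values in $[0,1]$, equal to one near $I_0$ and supported in the interior of $I$. Let $\chi_0:[0,\infty)\to(0,1]$ be smooth, equal to one near zero, and equal to $s^{-50}$ for $s\ge2$. For a closed interval $Q\subset I_0$ and a constant $L\ge1$, put $d(t)={\rm dist}(t,Q)$ and
\[
\theta=(L\delta)^{50},\qquad
\chi=\theta+(1-\theta)\,\zeta\,\chi_0\Big(\frac d{L\delta}\Big),\qquad
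\omega=\frac{\delta}{L\delta+d}\le\frac1L .
\]
When $L\delta\le1/2$, we have $0<\chi\le1$, $\chi=1$ on $Q$, and
\begin{equation}\label{weight}
\chi\asymp(L\omega)^{50},\qquad |\chi^{(l)}|\le C\omega\delta^{-l}\chi\quad(1\le l\le m),
\end{equation}
with constants independent of $L$ and $Q$. Both $\chi$ and $\omega$ vary by a bounded factor over intervals of length $2\delta$. Finally, let
\[
X=\int_0^1\chi\,\Phi(DF),\qquad T=\frac1\delta\int_I\chi V .
\]

\begin{lemma}\label{local}
There is a constant $L$ such that the following hold when $\delta$ is small and $N\delta$ is large. All constants are independent of $Q$, $F$ and $\Phi$.
\begin{itemize}
\item[(a)] If $w$ is smooth and supported in $Q$, then
\[
J(F-\chi F+w)\le J(F)-\frac X2+J(w)+\int_{I\setminus Q}\chi M_\delta(C\omega A).
\]
\item[(b)] If $0<\eta\le1$ and $\Lambda=\int_I\chi/(\eta\omega)$, then
\[
\Lambda M_\delta(c_0\delta T/\Lambda)\le CX+\int_I\frac{\chi}{\eta\omega}M_\delta(\eta\omega A).
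\]
\item[(c)] $\TV(\chi F)\le C(T+\delta^{-1}\|\chi F\|_1+\theta N\|F\|_1)$.
\end{itemize}
\end{lemma}

\begin{proof}
By Fubini's theorem, $\int_I\chi Y\le CX$ with $C$ independent of $L$.

(a) On $Q$, the modified function equals $w$. Off $Q$, its derivative vector is $(1-\chi)DF+\chi Z$, where
\[
Z=-\sum_{0\le i<j\le m}\binom ji\frac{\chi^{(j-i)}}{\chi}F^{(i)}\e_j
\]
vanishes outside $I$. By convexity, the left side of (a) is at most $J(F)-X+J(w)+\int_{I\setminus Q}\chi\Phi(Z)$. By (\ref{weight}), $Z$ is an average of vectors $s\delta^{-j}\e_j$ with $|s|\le C\omega\delta^i|F^{(i)}|$. For large $L$, Lemma \ref{transfer} applies with $\eta=C\omega$ and gives $\Phi(Z)\le CY/L+M_\delta(C\omega A)$. We fix $L$ so large that the first term contributes at most $X/2$.

(b) Lemma \ref{transfer} gives $M_\delta(c_0\eta\omega V)\le\eta\omega Y+M_\delta(\eta\omega A)$. Integrate against $\chi/(\eta\omega)$ and apply Jensen's inequality on the left.

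(c) The increment of $\chi F$ over $[t_{i-1},t_i]$ is at most
\[
\chi(t_i)|F(t_i)-F(t_{i-1})|+C(N\delta)^{-1}|\chi F|(t_{i-1})
\]
in absolute value. Over the cells which meet the support of $\zeta$, the first terms sum to at most $CT$. On the other cells, $\chi=\theta$.
\end{proof}

\section{The Penalty at a Cusp}\label{CUSP}

In this section and the next, we assume:
\begin{itemize}
\item[(C)] $f$ is bounded, and $f(t)-f(t_*)=(\kappa+o(1))|t-t_*|^\alpha$ as $t\to t_*$, where $0<t_*<1$, $\kappa\ne0$ and $0<\alpha<1$. On some open interval, $f$ is $C^2$ and not affine.
\end{itemize}
Inside that open interval, fix a compact interval $I_1\subset(0,1)$ on which neither $f'$ nor $f''$ vanishes. Choose $I_0$ to contain $I_1$ and a neighborhood of $t_*$. For a fixed $\beta\in[\beta_*,1]$, define two widths and an amplitude:
\begin{equation}\label{scales}
h=N^{-1/(2\alpha+1+\beta)},\qquad b=h^\beta,\qquad a=h^{\alpha+1/2}=(Nb)^{-1/2}.
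\end{equation}
Thus $a^2=N^{-\gamma(\beta)}$. From (\ref{exponent}), $\beta>1/2$ and $b^2=o(a)$. Also $b\le N^{-1/7}$, so $\theta=O(N^{-7})$ for each cutoff used below.

We argue by contradiction. Consider a deterministic sequence of data, roughness integrands and estimates, along which $N\to\infty$ and the error $z=\fh-f$ satisfies
\begin{equation}\label{H1}
\|z\|+\|r-\xi\|=o(a).
\end{equation}
Suppose also that, for a fixed $\nu\in(0,1]$, there are vectors $q$ with
\begin{equation}\label{H2}
\|q\|\le C_\nu a,\qquad |\langle\xi-q,G\rangle|\le\nu ab\,\TV(G)\quad\mbox{for all }G.
\end{equation}
For each $\nu$, (\ref{H2}) holds with high probability: apply Lemma \ref{noise} to a small multiple of $b$. By (\ref{H1}), we can choose $\delta$ with $N\delta$ an integer and
\begin{equation}\label{delta}
h/\log N\le\delta=o(h),\qquad \|z\|=o(\delta^{\alpha+1/2}).
\end{equation}

\begin{lemma}\label{cusp}
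Under (C) and (\ref{H1})--(\ref{delta}), for large $N$, $\Phi$ is finite on the ball $|v|_\delta\le c\delta^\alpha$ and is Lipschitz there, with constant $Ca\delta^{-1/2}$ for the norm $|\cdot|_\delta$.
\end{lemma}

\begin{proof}
{\em Step 1: the estimate pays for every derivative, with both signs.} Let $\Delta$ be the forward difference of step one. For each $j\ge1$, $\Delta^j|s|^\alpha$ takes both signs. This is clear for $j=1$. For $j\ge2$, it holds because $\Delta^{j-1}|s|^\alpha$ tends to zero at $\pm\infty$ and is nonzero for $s>0$.

Fix $j\le m$ and a sign $\varsigma$. By (C), the difference of step $\delta$ satisfies $\varsigma\Delta_\delta^jf\ge c\delta^\alpha$ on an interval of length $c\delta$ within $C\delta$ of $t_*$. By (\ref{delta}), the mean square of $\Delta_\delta^jz$ over the design points of this interval is $o(\delta^{2\alpha})$. Hence $\varsigma\Delta_\delta^j\fh(t)\ge c\delta^\alpha$ at one of them. This difference is the integral of $\fh^{(j)}$ over $[t,t+j\delta]$ against a B-spline with values in $[0,\delta^{j-1}]$. Therefore
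\[
\int_t^{t+j\delta}(\varsigma\fh^{(j)})_+\ge c\delta^{\alpha+1-j}.
\]
Enclose these $2m$ intervals in one interval of length $O(\delta)$ whose ends are design points with $|z|\le\delta^\alpha$. Let $E$ be the mean over it, so that $E\fh'=O(\delta^{\alpha-1})$. By (\ref{jensen}), the convex set $\{\Phi\le E\,\Phi(D\fh)\}$ contains $0$ and $\pm c\delta^{\alpha-1}\e_1$. For each $j\ge2$ and each sign, it also contains a point $(E\fh')\e_1\pm\tau\e_j$ with $\tau\ge c\delta^{\alpha-j}$. Taking convex combinations, it contains all the points $\pm c_1\delta^{\alpha-j}\e_j$ for some $c_1>0$. Thus
\begin{equation}\label{core}
P\equiv\delta M_\delta(c_1\delta^\alpha)\le\int_{|t-t_*|\le C\delta}\Phi(D\fh)<\infty .
\end{equation}

{\em Step 2: cutting off the tip.} We apply Lemma \ref{local} with
\[
Q=[t_*-H\delta,\,t_*+H\delta],\qquad F=\fh-f(t_*)-\kappa(H\delta)^\alpha,
\]
where $H$ is a large constant. By (\ref{core}), $X\ge P$. We have
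\[
F=z+\kappa\big(|t-t_*|^\alpha-(H\delta)^\alpha\big)+R,
\]
where $R(t)/|t-t_*|^\alpha$ is bounded and tends to zero at $t_*$. The first term contributes at most $C\delta^{-1/2}\|z\|=o(\delta^\alpha)$ to $\omega A$. The third also contributes $o(\delta^\alpha)$, uniformly on $I$, because $\omega\le C_H\delta/(\delta+|t-t_*|)$ and $\alpha<1$. Off $Q$, the second term contributes at most $C(H\delta)^{\alpha-1}(\delta+d)$ to $A$, by the mean value theorem. Hence
\[
\omega A\le(CH^{\alpha-1}+o(1))\,\delta^\alpha\quad\mbox{on }I\setminus Q,\qquad
\omega A\le C_H\delta^\alpha\quad\mbox{on }I,
\]
with $C$ independent of $H$. Since $\int_{I\setminus Q}\chi\le C\delta$, we may fix $H$ so large that the last term in Lemma \ref{local}(a) is at most $P/4$ for large $N$. With $w=0$, we obtain $J(\fh)-J(\fh-\chi F)\ge X/4$.

Now $|F-z|\le C(\delta+|t-t_*|)^\alpha$, so $\|\chi F\|\le C\delta^{\alpha+1/2}$ and $\|\chi F\|_1\le C\delta^{\alpha+1}$. Lemma \ref{local}(c) gives $\TV(\chi F)\le C(T+\delta^\alpha)$. We apply Lemma \ref{VI} to $G=\chi F$ and split $r$ as $(\xi-q)+(q+r-\xi)$. Since $b\le\delta^{1/2}$ for large $N$, this yields
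\begin{equation}\label{Xbound}
X\le Ca\delta^{\alpha+1/2}+Cab\,(T+\delta^\alpha)\le Ca\delta^{1/2}(T+\delta^\alpha).
\end{equation}

{\em Step 3: eliminating $T$.} In Lemma \ref{local}(b), take a constant $\eta$ so small that $\eta\omega A\le c_1\delta^\alpha$ on $I$. Then $\Lambda\asymp\delta$, and $\delta M_\delta(cT)\le C(X+P)\le CX$. Put $s=\max(c_1\delta^\alpha,cT)$. By (\ref{Xbound}), $\delta M_\delta(s)\le CX\le Ca\delta^{1/2}s$. Since $M_\delta(s)/s$ is nondecreasing, $0\le\Phi\le Ca\delta^{\alpha-1/2}$ on the ball of radius $c_1\delta^\alpha$. A convex function with this bound has the stated Lipschitz constant on the ball of half the radius.
\end{proof}

\section{Convex Penalties: The Lower Bound}\label{LOW}

We keep the sequence of Section \ref{CUSP} and turn to the curved arc. Let $\phi(u)=\Phi(u\e_1)$. For $x\in I_1$, put $u=f'(x)$, and let $\sigma$ be the right derivative of $\phi$ at $u$. By Lemma \ref{cusp}, $\sigma$ exists and is bounded for large $N$. By (\ref{mono}),
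\[
\Phi^x(v)\equiv\Phi(u\e_1+v)-\phi(u)-\sigma v_1
\]
is nonnegative, and it is again a roughness integrand. Let $J^x$ and $M^x$ be its penalty and its cost function. We call the sequence {\em soft} if there are $\varepsilon_N\to0$ such that
\begin{equation}\label{soft}
M_b^x(s)\le\varepsilon_N(as+s^2),\qquad 0\le s\le(a+b)\log N,
\end{equation}
for all $x\in I_1$ outside a set of measure at most $|I_1|/10$, which may depend on $N$.

\begin{lemma}\label{wiggle}
Assume (C) and fix $\beta\in[\beta_*,1]$. There are events $\Omega_N$, depending only on $\xi$ and with probability tending to one, on which (\ref{H2}) holds and no sequence satisfying (\ref{H1}) is soft.
\end{lemma}

\begin{proof}
{\em Step 1: the event.} Place $\lfloor|I_1|/b\rfloor$ consecutive intervals $Q_k$ of length $b$ in $I_1$. Fix a smooth nonzero function supported in $(0,1)$, and let $w_k$ be its copy on $Q_k$, with the same height. The variables $\langle\xi,w_k\rangle$ are independent, have standard deviation of order $(b/N)^{1/2}=ab$, and are asymptotically normal uniformly in $k$. Hence there is $c_2>0$ such that, with high probability,
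\begin{equation}\label{gain}
|\langle\xi,w_k\rangle|\ge c_2ab
\end{equation}
for at least half of the $k$. Let $\Omega_N$ be the intersection of this event with (\ref{H2}). We choose $\nu$ at the end. Only the $o(\cdot)$ terms below depend on it, apart from its explicit appearances.

{\em Step 2: a good interval.} Suppose that a soft sequence with data in $\Omega_N$ satisfies (\ref{H1}). We use Section \ref{LOC} with $b$ in place of $\delta$. The weights $\omega_k$ of the intervals $Q_k$ satisfy $\sum_k\omega_k^2\le C$. By Markov's inequality, for any vector $v$, at most a tenth of the $k$ violate
\begin{equation}\label{markov}
\|\omega_kv\|\le C\sqrt b\,\|v\|.
\end{equation}
At most a fraction $1/10+o(1)$ of the $Q_k$ contain no point satisfying (\ref{soft}). Thus some $Q=Q_k$ contains such a point $x$, satisfies (\ref{gain}), and satisfies (\ref{markov}) for $v=z$, $r-\xi$ and $q$.

We apply Lemma \ref{local} to $\Phi^x$ and $F(t)=\fh(t)-f(x)-u(t-x)$. Since $|F-z|\le C|t-x|^2\le Cb^2/\omega^2$,
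\[
\omega A\le Cb^{-1/2}\|\omega z\|+Cb^2/\omega=o(a)+Cb^2/\omega .
\]
This is $O(a+b)$ because $\omega\ge b/2$, and it is $o(a)/\omega$ because $b^2=o(a)$. By (\ref{soft}) and (\ref{weight}), for every fixed $C$,
\begin{equation}\label{rem}
\int_I\frac\chi\omega M_b^x(C\omega A)=o(a^2)\int_I\chi\omega^{-3}=o(a^2b).
\end{equation}
Similarly, $\|\chi F/\omega\|=o(a\sqrt b)$, and so $\|\chi F\|_1=o(ab)$. Lemma \ref{local}(c) gives $\TV(\chi F)\le CT+o(a)$. Therefore
\begin{equation}\label{loss}
\langle r,\chi F\rangle\le\nu ab\,\TV(\chi F)+\|\omega(q+r-\xi)\|\,\|\chi F/\omega\|
\le C\nu abT+o(a^2b).
\end{equation}

{\em Step 3: a better fit.} We replace the oscillations of $\fh$ near $Q$ by a single bump which costs no more. Lemma \ref{local}(b) with $\eta=1$, together with (\ref{rem}), gives $bM_b^x(cT)\le CX+o(a^2b)$. By convexity, $bM_b^x(c_3T)\le X/2+o(a^2b)$ for a smaller constant $c_3$. Also, $bM_b^x(a)=o(a^2b)$ by (\ref{soft}). Put
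\[
S=\max(a,c_3T),\qquad w=\pm c_4Sw_k,\qquad G=\chi F-w,
\]
where $c_4>0$ is a constant such that $|Dw|_b\le S$, and the sign is that of $\langle\xi,w_k\rangle$. Then $J^x(w)\le X/2+o(a^2b)$. By Lemma \ref{local}(a) and (\ref{rem}),
\[
J(\fh-G)-J(\fh)=J^x(F-G)-J^x(F)-\sigma\theta\,(F(1)-F(0))\le o(a^2b).
\]
The boundary term is negligible because $|F(t_i)|\le C\sqrt N$ and $a^2b=1/N$.

Since $\|G\|/N\le CS\sqrt b/N=o(abS)$, Lemma \ref{VI} now gives $\langle r,w\rangle\le\langle r,\chi F\rangle+o(abS)$. On the other hand, (\ref{gain}) and (\ref{markov}) give $\langle r,w\rangle\ge(c_2c_4-o(1))abS$. Using (\ref{loss}) and dividing by $abS$, we find
\[
c_2c_4\le C\nu/c_3+o(1).
\]
This is false if $\nu$ was chosen small enough.
\end{proof}

\begin{thm}\label{main}
Assume (E) and (C), and fix $m\ge1$. There is $c>0$ such that, with high probability,
\[
\|\fh-f\|^2\ge cN^{-\gamma(\beta_*)}
\]
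simultaneously for all roughness integrands of order $m$ and all their estimates.
\end{thm}

\begin{proof}
Take $\beta=\beta_*$. If no $c$ works on $\Omega_N$ for all large $N$, there is a sequence with data in $\Omega_N$ and $\|z\|=o(a)$. Since $\|r-\xi\|\le C\|z\|$, it satisfies (\ref{H1}). We show that it is soft, contrary to Lemma \ref{wiggle}. Choose $\delta$ as in (\ref{delta}).

If $|v|_b\le(a+b)\log N$, then
\[
|u\e_1+v|_\delta\le C\delta+\delta(1+a/b)\log N=o(\delta^\alpha),
\]
because $\delta^{1-\alpha}a/b\le h^{1/2}$. Thus all the points involved in (\ref{soft}) lie in the ball of Lemma \ref{cusp}. For $j\ge2$, that lemma and $\beta_*\le3/4$ give
\[
\Phi^x(\pm sb^{-j}\e_j)\le Ca\delta^{-1/2}(\delta/b)^js\le C\delta^{3/2}b^{-2}as=o(1)\,as .
\]

For $j=1$, we use the curvature of $f$. Let $\mu$ be the measure $\phi''$ restricted to the interval $|u|<c\delta^{\alpha-1}$. By Lemma \ref{cusp} and $\beta_*\le(1+\alpha)/2$, its total mass is at most
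\[
Ca\delta^{1/2}=o(h^{\alpha+1})=o(b^2).
\]
Since $|f''|\ge c$ on $I_1$, the weak type Hardy--Littlewood inequality applies in the variable $u=f'(x)$. It shows that, for $x$ outside a set of measure $|I_1|/10$, we have $\mu[u-y,u+y]\le o(b^2)\,y$ for all $y>0$. For these $x$,
\[
\Phi^x(\pm sb^{-1}\e_1)\le(s/b)\,\mu[u-s/b,\,u+s/b]=o(1)\,s^2 .
\]
The two bounds together give (\ref{soft}).
\end{proof}

\section{Robust Splines: Exact Rates}\label{ROB}

We now specialize to the penalties of \cite{Riedel}. Define
\[
\beta(m,p)=1-\frac{2-p}{2m}\,\min\Big\{m-\alpha,\ \frac1p\Big\}.
\]
For $1\le p\le2$, we have $\beta(1,p)\ge(1+\alpha)/2$, and $\beta(m,p)\ge3/4$ when $m\ge2$. Thus $\beta(m,p)\in[\beta_*,1]$. The upper bounds below adapt the basic inequality method of \cite{MvdG} and, in the first order case, the Bregman distance argument of \cite{BO}.

\begin{thm}\label{Lp}
Assume (E). Fix $m\ge1$ and $1<p\le2$, and let $\Phi(v)=\lambda|v_m|^p$ and $\gamma=\gamma(\beta(m,p))$.
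\begin{itemize}
\item[(i)] Under (C), with high probability, $\|\fh-f\|^2\ge cN^{-\gamma}$ for all $\lambda\ge0$ and all estimates.
\item[(ii)] If $f=f_\alpha$ and $\rho(y)=y^2/2$, there is a deterministic $\lambda_N$ for which, with high probability, every estimate has $\|\fh-f\|^2\le CN^{-\gamma}$.
\end{itemize}
\end{thm}

\begin{proof}
Use (\ref{scales}) with $\beta=\beta(m,p)$. There are two cases:
\[
h^{2\alpha+(m-\alpha)p}=\begin{cases}
a^{2-p}b^{mp}&\mbox{if }(m-\alpha)p>1\quad\mbox{(Case A)},\\
b^2&\mbox{if }(m-\alpha)p\le1\quad\mbox{(Case B, which forces $m=1$)}.
\end{cases}
\]

(i) As before, it suffices to show that (\ref{H1}) and (\ref{H2}) imply softness. Lemma \ref{cusp}, applied at $v=c\delta^{\alpha-m}\e_m$, gives
\[
\lambda\le Ca\delta^{\alpha-1/2+(m-\alpha)p}=o(h^{2\alpha+(m-\alpha)p}).
\]
In Case A, we use $\Phi^x(v)\le C\lambda|v_m|^p$ to get $M_b^x(s)=o(1)a^{2-p}s^p\le o(1)(as+s^2)$. In Case B, $f'$ is bounded away from zero on $I_1$, so $\Phi^x(v)\le C\lambda v^2$ and $M_b^x(s)=o(1)s^2$.

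(ii) For any $g$, with $G=\fh-g$,
\begin{equation}\label{basic}
\tfrac12\|\fh-f\|^2\le\tfrac12\|g-f\|^2+\langle\xi,G\rangle+J(g)-J(\fh)+N^{-2}.
\end{equation}
It is therefore enough to find $g$ with $\|g-f\|\le Ca$ and
\begin{equation}\label{goal}
\langle\xi,G\rangle+J(g)-J(\fh)\le Ca\|G\|+Ca^2 .
\end{equation}
By Lemma \ref{noise}, with high probability $\langle\xi,G\rangle\le Ca\|G\|+Cab^m\int|G^{(m)}|$ for all $G$. Write $s=|t-1/2|$.

{\em Case A.} Take $\lambda=C_0a^{2-p}b^{mp}$ and $g=(s^2+h^2)^{\alpha/2}$. Then $|g-f|\le Ch^2(h+s)^{\alpha-2}$ and $|g^{(m)}|\le C(h+s)^{\alpha-m}$. Hence $\|g-f\|\le Ca$ and $J(g)\le CC_0a^2$. The inequality $y\le1+y^p$, applied to $y=b^m|\fh^{(m)}|/a$ and to $y=b^m|g^{(m)}|/a$, gives
\[
ab^m\int|G^{(m)}|\le2a^2+\big(J(\fh)+J(g)\big)/C_0 .
\]
This proves (\ref{goal}) when $C_0$ is large.

{\em Case B.} Take $\phi(u)=b^2|u|^p$ as the integrand and put $\bar p=p$. We use only that $\phi$ is even, that $\phi'$ is locally absolutely continuous, that $b^2=h^{2\alpha+(1-\alpha)\bar p}$, and that for $u>0$
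\begin{equation}\label{phi}
cb^2(1+u)^{p-2}\le\phi''(u)\le Cb^2u^{p-2},\qquad \phi'(u)\le Cb^2u^{\bar p-1}.
\end{equation}
On the two intervals where $h\le s\le1/2-b$, put $\sigma(t)=\phi'(f'(t))$. Set $\sigma(0)=\sigma(1)=0$, and interpolate linearly across the three gaps. Define $g$ by $\phi'(g')=\sigma$, with $g=f$ on the two intervals. This is consistent because $\sigma$ is odd about $1/2$. We have $|g'|\le CU$, where $U=(h+s)^{\alpha-1}\ge1$. On the two intervals, (\ref{phi}) gives
\[
|\sigma|+s|\sigma'|\le Cb^2s^{(\alpha-1)(\bar p-1)}\le Ch^{\alpha+1}.
\]
On the central gap, $|g-f|\le Ch^\alpha$ and $|\sigma'|\le Ch^\alpha$. On the end gaps, $|g-f|+|\sigma'|\le Cb$. Since $b^3\le h^{3(1+\alpha)/2}\le a^2$,
\[
\|g-f\|^2+\int|\sigma'|^2\le C(h^{2\alpha+1}+b^3)\le Ca^2 .
\]
Replacing $\sigma$ on each cell by its value at the left end changes it by at most $CaN^{-1/2}\le Cab$. Summation by parts then gives $|\int\sigma G'|\le Ca\|G\|+Cab\int|G'|$. Thus the left side of (\ref{goal}) is at most
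\[
Ca\|G\|+\int\big(C_1ab|G'|-B_t(G')\big)\,dt,\qquad B_t(v)\equiv\phi(g'+v)-\phi(g')-\sigma v .
\]
By (\ref{phi}), $B_t(v)\ge cb^2v^2(U+|v|)^{p-2}$. Let $v_*=C_2(a/b)U^{2-p}$. Then
\begin{equation}\label{vstar}
B_t(\pm v_*)/v_*\ge cab\,C_2(1+v_*/U)^{p-2}.
\end{equation}
In Case B, $a\le b$, so $v_*/U\le C_2$. As $p>1$, the right side exceeds $C_1ab$ when $C_2$ is large. By convexity, the integrand above is then nonpositive wherever $|G'|\ge v_*$. Elsewhere it is at most $C_1abv_*=Ca^2U^{2-p}$. Since $(1-\alpha)(2-p)<1$, its integral is at most $Ca^2$, and (\ref{goal}) follows.
\end{proof}

The optimal first order penalty is the convex continuation of the robust family below $p=1$. Integrands of this type are studied, for their regularity properties, in \cite{FMT}.

\begin{thm}\label{sharp}
Assume (E), $f=f_\alpha$ and $\rho(y)=y^2/2$. Use (\ref{scales}) with $\beta=\beta_*$. If $0<\alpha\le1/2$, let $\Phi(v)=\phi(v_1)$, where
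\[
\phi(0)=\phi'(0)=0,\qquad \phi''(u)=b^2(1+|u|)^{-1-\alpha/2}.
\]
If $1/2\le\alpha<1$, let $\Phi(v)=C_0ab^2|v_2|$ with $C_0$ large. With high probability, every estimate has $\|\fh-f\|^2\le CN^{-\gamma(\beta_*)}$. Thus Theorem \ref{main} is sharp up to a constant for every $m\ge2$.
\end{thm}

\begin{proof}
For $\alpha\ge1/2$, we have $\beta_*=\beta(2,1)$, and the proof of Case A applies unchanged with $m=2$ and $p=1$.

For $\alpha\le1/2$, we have $b^2=h^{1+\alpha}$, and (\ref{phi}) holds with $p=1-\alpha/2$ and $\bar p=1$. The proof of Case B applies as far as (\ref{vstar}). Now $a/b=h^{\alpha/2}$ and $U\le h^{\alpha-1}$, so $v_*/U\le C_2h^{\alpha^2/2}\to0$. The right side of (\ref{vstar}) again exceeds $C_1ab$ for large $C_2$ and $N$. Finally, $(1-\alpha)(2-p)<1$ still holds.
\end{proof}

\begin{cor}
For $0<\alpha<1$, the supremum of the exponents in Theorem \ref{Lp}, over $m\ge1$ and $1<p\le2$, equals the exponent in Theorem \ref{main}.
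\end{cor}

\begin{proof}
As $p\downarrow1$, $\beta(1,p)\to(1+\alpha)/2$ and $\beta(2,p)\to3/4$.
\end{proof}

If (\ref{heff}) is used formally, with halfwidth $h$ at distance $h$ from the cusp, it predicts $\beta=1-(2-p)(m-\alpha)/2m$. Theorem \ref{Lp} confirms the resulting rate when $(m-\alpha)p\le1$ or $p=2$. In all other cases, including every $m\ge2$ with $p<2$, the prediction is too optimistic.

\section{Piecewise Convex Constraints}\label{PC}

Let $\mathcal F^{K,\ell}$ be the set of $C^\infty$ functions with $|f|\le1$ whose $\ell$th derivative changes sign at most $K$ times. This is a bounded subset of the piecewise convex class of \cite{Riedel}. Related classes are treated by Mammen \cite{Mammen}.

\begin{cor}\label{class}
Assume (E). Fix $K\ge\ell\ge1$, $m\ge1$ and $\gamma>2/3$. There are $f_N\in\mathcal F^{K,\ell}$ such that, for data from $f_N$, with high probability $\|\fh-f_N\|^2\ge N^{-\gamma}$ for all roughness integrands of order $m$ and all their estimates.
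\end{cor}

\begin{proof}
Choose $\alpha$ so small that $\gamma(\beta_*)<\gamma$, and let $f_N=((t-1/2)^2+N^{-2/\alpha})^{\alpha/2}$. Its $\ell$th derivative is a positive function times a polynomial of degree at most $\ell$. Also $|f_N-f_\alpha|\le1/N$, so $f_N\in\mathcal F^{K,\ell}$ for large $N$. If $\|\fh-f_N\|=o(a)$, then (\ref{H1}) holds with $z=\fh-f_\alpha$. The proof of Theorem \ref{main} uses the model only to obtain (\ref{H1}), so it applies unchanged.
\end{proof}

The functions in $\mathcal F^{K,\ell}$ have variation at most $2(K+\ell)$. Least squares with the penalty $\lambda\int|g'|$ therefore attains $N^{-2/3}$ on this class \cite{MvdG}. (Under (E), repeat Case A with $m=p=1$, $a=b=N^{-1/3}$ and $g=f$.) By Corollary \ref{class}, no roughness integrand improves on this exponent, however large $\ell$ is.

The barrier is due to the method, as two standard comparisons show. First, take the graded knots $\frac12\pm\frac12(k/n)^{m/\alpha}$, $0\le k\le n$, of Rice \cite{Rice}. By Taylor's formula, piecewise polynomials of degree $<m$ approximate $f_\alpha$ uniformly to $O(n^{-m})$. For centered errors of finite variance, least squares on this mesh has risk $O(n^{-2m}+n/N)$. For the best $n$, this is $O(N^{-2m/(2m+1)})$.

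Second, the location of the cusp need not be known. Let the errors be centered Gaussian, and let $\fh$ be a least squares fit among vectors whose second differences change sign at most twice. We argue as in \cite{GS,Bellec18}. The linear interpolant $g$ of $f_\alpha$ on the graded knots with $m=2$ is admissible. The vector $\fh-g$ lies in one of $O(N^2)$ fixed cones, each a product of $O(n)$ cones of convex or concave sequences. The projection of a standard Gaussian vector onto the convex sequences of length $k$ has mean squared length at most $C\log(ek)$ \cite{Bellec18}. Gaussian concentration and a union bound then give
\[
\langle\epsilon,\fh-g\rangle\le C(n\log N/N)^{1/2}\|\fh-g\|
\]
with high probability. By (\ref{basic}) with $J=0$, the squared error is $O(n^{-4}+n\log N/N)$, which is $O((\log N/N)^{4/5})$ for the best $n$. For every $\alpha\in(0,1)$, this is polynomially smaller than the bound of Theorem \ref{main}.

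\section{Discussion}

We have found the best rate at which a convex roughness penalty satisfying (\ref{mono}) can estimate a cusp. The robust splines of \cite{Riedel}, with $m\le2$ and $p$ near one, already come arbitrarily close to the best exponent. The remaining gap to the optimal local halfwidth cannot be closed within this class by reshaping the integrand, combining derivatives, robustifying the loss or tuning to the data. A nonconvex search over two convexity change points does better than all of these.

The lower bound concerns integrands which depend only on $g',\ldots,g^{(m)}$, with $m$ fixed. It does not cover position dependent penalties, prescribed change points, infimal convolutions or wavelet penalties. We have not determined whether (\ref{mono}) can be removed. The matching upper bounds are proved only for least squares and $f_\alpha$, and singularities with $\alpha\ge1$ are not treated.

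\end{document}
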